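# Expressive completeness without upgrading for the coalitional epistemic logic of common and distributed knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model of the logic **CMAEL(CD)** carries a common knowledge relation and a distributed knowledge relation for every coalition from a finite set of agents. First-order logic can intersect these relations, which the modal language in general cannot. We prove that every bisimulation-invariant first-order property of such models is nevertheless definable in **CMAEL(CD)**. This holds over all models and, using Otto's theorem on finite acyclic groupoids, over finite models. The usual proof method, upgrading modal equivalence to first-order equivalence of bisimilar companions, provably fails for three or more agents. We replace it by a modally definable Hintikka-style labelling, which shows that three such steps always suffice.

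**Keywords:** common knowledge, distributed knowledge, bisimulation, expressive completeness

## 1 Introduction

Ajspur, Goranko and Shkatov [1] give a decision procedure for **CMAEL(CD)**, the S5-based logic with operators $\mathbf D_A$ and $\mathbf C_A$ for the distributed and common knowledge of every coalition $A$. They call it the *full* coalitional epistemic logic, and they list the relations of all these operators in the signature of its models. We ask whether it is full in the model-theoretic sense. Does it express every bisimulation-invariant property that first-order logic can state in that signature?

### 1.1 The difficulty and the results

There is a reason to expect a negative answer. A path whose steps alternate between the relations of $\mathbf D_{\{a,b\}}$ and $\mathbf D_{\{a,c\}}$ stays inside one class of agent $a$ and inside one class of $\mathbf C_{\{b,c\}}$. A first-order formula can inspect the intersection of these two classes, for which the logic has no operator. Passing to a bisimilar model cannot make the intersection trivial, because the path survives. The phenomenon needs both kinds of group knowledge, for proper coalitions.

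Write $\sim$ for bisimilarity and $\equiv_q$ for first-order equivalence up to quantifier rank $q$. For finitely many agents and atoms we prove the following.

1. With at least three agents, there are models that agree up to any prescribed modal depth and have no $\equiv_1$-equivalent bisimilar companions (Proposition 1).
2. Models that agree up to a sufficient modal depth, depending on $q$, are always joined by a chain of the form $\sim\ \equiv_q\ \sim\ \equiv_q\ \sim\ \equiv_q\ \sim$ (Theorem 10).
3. Consequently, **CMAEL(CD)** is exactly the bisimulation-invariant fragment of first-order logic, over all models and over finite models (Theorem 11).
4. If operators for the intersections are added, it is decidable whether a formula is bisimulation-invariant. If it is, the new operators can be eliminated effectively (Theorem 12).

Results 2–4 hold for every selection of the operators that includes individual knowledge, with the corresponding signature and bisimulations. Their finite-model parts, and result 4, use theorems of Hall and Otto stated in Section 3.2.

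### 1.2 Related work and comparison

Basic modal logic was characterised in this way by van Benthem [4], and over finite structures by Rosen [12]. Dawar and Otto [7] treated multiagent S5. Bisimulations for distributed knowledge are studied by Roelofsen [11].

The closest result is that of Canavoi and Otto [6], for common knowledge of all coalitions without distributed knowledge. Their proof is an upgrading argument. It uses companions in which the relations of $\mathbf C_A$ and $\mathbf C_B$ intersect in that of $\mathbf C_{A\cap B}$. Their characterisation is a special case of Theorem 11, and Proposition 1 shows that no choice of companions extends their argument to **CMAEL(CD)**. Treating coalitions as new agents leads instead to the richer language of common distributed knowledge of Baltag and Smets [3].

Pseudo-models and their unravelling come from [8,1]. Section 3 follows [6] in seeking rich and locally acyclic companions, but it must also realise *prescribed* intersections. Its spanning trees adapt the join trees of database theory [5], and the shortening of cycles in Lemma 6 follows [2, Section 4.2]. The main new ingredient is the labelling of Section 4.

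### 1.3 Structure of the paper

Section 2 fixes the languages and shows that upgrading fails. Section 3 reduces first-order logic to an auxiliary modal language. Section 4 constructs the labelling that removes the auxiliary operators, and Section 5 derives the main theorems.

## 2 Syntax and semantics

### 2.1 Models and pseudo-models

Fix a finite set $\Sigma$ of at least two agents and a finite non-empty set $\mathrm{AP}$ of atoms. The *operators* are $\mathbf D_A$ for non-empty $A\subseteq\Sigma$ and $\mathbf C_A$ for $|A|\ge2$. We put $\mathbf K_a=\mathbf D_{\{a\}}$. Operators are partially ordered by
$$\mathbf D_A\le\mathbf D_B\iff B\subseteq A,\qquad \mathbf C_A\le\mathbf C_B\iff A\subseteq B,\qquad \mathbf D_A\le\mathbf C_B\iff A\cap B\ne\emptyset .$$

Fix a set $O$ of operators containing every $\mathbf K_a$. The language $\mathcal L$ has atoms, Boolean connectives and a box $[o]$, with dual $\langle o\rangle$, for each $o\in O$. When $O$ contains all operators, this is **CMAEL(CD)**.

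A *pseudo-model* is a structure $\mathcal M=(S,(R_o)_{o\in O},V)$ with $V:S\to\mathcal P(\mathrm{AP})$, in which

- each $R_o$ is an equivalence relation, and $R_o\subseteq R_{o'}$ whenever $o\le o'$;
- each $R_{\mathbf C_A}$ is the transitive closure of $\bigcup_{a\in A}R_{\mathbf K_a}$.

It is a *model* if, in addition, $R_{\mathbf D_A}=\bigcap_{a\in A}R_{\mathbf K_a}$ for all $\mathbf D_A\in O$. The box $[o]$ is interpreted by $R_o$.

A *bisimulation* preserves $V$ and has the back and forth properties for every $R_o$. Bisimulations preserve all $\mathcal L$-formulae. Two pointed models are *$\ell$-equivalent* if they satisfy the same $\mathcal L$-formulae of modal depth at most $\ell$. First-order formulae use equality, the $R_o$, and a unary predicate for each atom.

### 2.2 Failure of upgrading

**Proposition 1.** *Let $|\Sigma|\ge3$ and let $O$ contain all operators. For every $\ell$ there are $\ell$-equivalent finite pointed models $\mathcal M,\mathcal M'$ such that no models $\mathcal N\sim\mathcal M$ and $\mathcal N'\sim\mathcal M'$ satisfy $\mathcal N\equiv_1\mathcal N'$.*

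*Proof.* Choose agents $a,b,c$, and give all other agents the identity relation. Let $L>\ell$ be even. A *string* has one state of each height $0,\dots,L$, with $p$ true only at height $0$ and all other atoms false. Its states form a single $a$-class. Heights $i$ and $i+1$ are $b$-related for even $i$ and $c$-related for odd $i$.

The model $\mathcal M$ is one string, pointed at height $L$. The model $\mathcal M'$ consists of two strings $(u_i)$, $(v_i)$ and a further state $z$, at which it is pointed. The state $z$ has height $L$ and satisfies no atom. It is added to the $a$-class of the $u_i$ and to the $b$-class of $v_L$.

We show by induction on $j\le\ell$ that states with the same value of $\min(\text{height},j+1)$ are $j$-equivalent. Such states agree on atoms. If $o\ge\mathbf K_a$ or $o\ge\mathbf C_{\{b,c\}}$, every $R_o$-class contains all heights, so any $o$-move can be matched. Any other move changes the height by at most one. It is copied if it starts at height at most $j$, and is answered by staying put otherwise. So $\mathcal M$ and $\mathcal M'$ are $\ell$-equivalent.

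Now consider
$$\varphi(x)=\exists y\,\bigl(R_{\mathbf K_a}xy\wedge R_{\mathbf C_{\{b,c\}}}xy\wedge p(y)\bigr).$$
In $\mathcal M$, a $p$-state is reachable by $\mathbf D_{\{a,b\}}$- and $\mathbf D_{\{a,c\}}$-steps. The same holds in every $\mathcal N\sim\mathcal M$, so $\mathcal N$ satisfies $\varphi$.

A witness for $\varphi$ in $\mathcal N'\sim\mathcal M'$ would be bisimilar to both $u_0$ and $v_0$. But these two states are not bisimilar. The $a$-class of $u_0$ contains $z$, from which such steps reach no $p$-state, and the $a$-class of $v_0$ contains no state of this kind. ∎

### 2.3 Grades, completions and types

Let $\Lambda$ be the Dedekind–MacNeille completion of $O$, and call its elements *grades*. It is a finite lattice containing $O$, every grade is a meet of operators, and the meets and joins existing in $O$ are preserved. In particular, for operators in $O$,
$$\mathbf D_A=\bigwedge_{a\in A}\mathbf K_a,\qquad \mathbf C_A=\bigvee_{a\in A}\mathbf K_a. \tag{1}$$

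A *$\Lambda$-structure* is a set with a valuation and equivalence relations $(E_e)_{e\in\Lambda}$ such that $E_e\subseteq E_f$ for $e\le f$. It interprets the language $\mathcal L^+$, which has a box $[e]$ for every grade.

A *completion* of a pseudo-model is a $\Lambda$-structure with the same states and valuation, and with $E_o=R_o$ for $o\in O$. The *canonical* completion is $E_e=\bigcap_{o\ge e}R_o$. In general there are many others.

The finite sets $\mathsf T_j$ of *types of depth $j$* are defined as follows. We put $\mathsf T_0=\mathcal P(\mathrm{AP})$. The set $\mathsf T_{j+1}$ consists of the pairs $(\tau,h)$ with $h=(h_e)_{e\in\Lambda}$ and $\tau\in h_e\subseteq\mathsf T_j$ for all $e$. We use three recursive notions.

- The *truncations* of $(\tau,h)$ are itself and the truncations of $\tau$. A type of depth $0$ is its own only truncation.
- The *$e$-demands* of $(\tau,h)$ are the members of $h_e$ and the $e$-demands of $\tau$. Types of depth $0$ have none.
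- $(\tau,h)\simeq_e(\tau',h')$ means that $\tau\simeq_e\tau'$ and $h_f=h'_f$ for all $f\ge e$. On $\mathsf T_0$ the relation $\simeq_e$ is total.

Note that $\simeq_e$ is contained in $\simeq_f$ for $e\le f$. The types of a state of a $\Lambda$-structure are
$$\mathrm{tp}_0(s)=V(s),\qquad \mathrm{tp}_{j+1}(s)=\bigl(\mathrm{tp}_j(s),\,(\{\mathrm{tp}_j(t):sE_et\})_{e\in\Lambda}\bigr).$$
The type $\mathrm{tp}_j(s)$ is definable in $\mathcal L^+$, and it effectively determines which $\mathcal L^+$-formulae of depth at most $j$ hold at $s$.

**Lemma 2.** *Let $\nu$ assign to each state $s$ of a $\Lambda$-structure a type in $\mathsf T_r$ with truncation $V(s)$. Then $\nu=\mathrm{tp}_r$ if and only if, for all $s$ and $e$:*

1. *$sE_et$ implies $\nu(s)\simeq_e\nu(t)$;*
2. *every $e$-demand of $\nu(s)$ is a truncation of $\nu(t)$ for some $t$ with $sE_et$.*

*Proof.* Necessity is immediate. For sufficiency, assume inductively that the depth-$j$ truncation of $\nu$ is $\mathrm{tp}_j$, and let $(\tau,h)$ be the depth-$(j+1)$ truncation of $\nu(s)$. Condition 1 gives $\{\mathrm{tp}_j(t):sE_et\}\subseteq h_e$, and condition 2 gives the reverse inclusion. ∎

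## 3 Generic models

We first isolate structures in which types determine first-order properties. We then show that every completion of a pseudo-model is represented by a model of this kind.

### 3.1 First-order logic in generic structures

Call a $\Lambda$-structure *graded* if for all $s,t$ there is a least grade $d(s,t)$ whose relation contains $(s,t)$. An *$e$-chain* is a finite sequence of states, possibly a single state, in which consecutive states $s,t$ satisfy $d(s,t)<e$. The classes of states joined by $e$-chains are the *$e$-cells*.

A *filling* of a cyclic sequence of states $(s_i)_{i\in\mathbb Z_k}$ consists of a tree with at most $2k$ nodes, a map $\sigma$ from nodes to states, and nodes $t_i$ with $\sigma t_i=s_i$. The $t_i$ need not be distinct. We require $d(\sigma t,\sigma t')\le d(s_i,s_{i+1})$ for every edge $tt'$ on the path from $t_i$ to $t_{i+1}$.

**Definition.** A graded structure is *$n$-generic* if:

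- **(G1)** every cyclic sequence of at most $n$ states has a filling;
- **(G2)** whenever an $E_e$-class contains a state satisfying $\theta\in\mathcal L^+$, it contains $n$ such states, no two of them joined by an $e$-chain of at most $n$ steps.

Being $n$-generic is expressed by a set of first-order sentences, and it implies being $n'$-generic for $n'\le n$.

A *link* is a pair of distinct states $s,t$, and its grade is $d(s,t)$. A set of links is *independent* if, for each $e$, its links of grade $e$ form a forest on the $e$-cells. Here loops and parallel links count as cycles.

**Lemma 3.** *In a graded structure where all cyclic sequences have fillings, every independent set of links extends to an independent spanning tree. In any independent tree, $d(s,t)$ is the join of the grades on the path from $s$ to $t$.*

*Proof.* For each $e$, extend the given links of grade $e$ to a maximal forest of such links on the $e$-cells. Let $F$ be the union of these forests.

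By induction on $e$, states with $d(s,t)=e$ are joined by an $F$-walk with grades at most $e$. Indeed, maximality connects their $e$-cells, and the induction hypothesis applies inside each cell. In particular, $F$ is connected.

Suppose that $F$ contains a cycle $(s_i)$ with grades $e_i=d(s_i,s_{i+1})$. Let $e$ be maximal among these grades and put $J=\{i:e_i=e\}$. Take a filling, and let $P_i$ be its path from $t_i$ to $t_{i+1}$.

In a tree the $P_i$ sum to zero modulo 2. So each edge $tt'$ of $\sum_{i\in J}P_i$ also lies on some $P_j$ with $j\notin J$. Hence $d(\sigma t,\sigma t')\le e\wedge e_j<e$, and both ends of the edge map into one $e$-cell. Taking boundaries modulo 2, we find that every $e$-cell has even degree in the non-empty set of links indexed by $J$. This is impossible in a forest.

Thus $F$ is a tree, and the grades on its path from $s$ to $t$ are at most $d(s,t)$. By transitivity their join is also at least $d(s,t)$. Any independent tree is contained in such an $F$. ∎

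**Proposition 4.** *For every $q$ there are $n$ and $r$ such that any two states of $n$-generic structures with the same type of depth $r$ are $\equiv_q$-equivalent.*

*Proof.* Up to equivalence there are finitely many formulae $\varphi(x)$ of rank $q$. If the claim fails, compactness therefore gives two pointed structures that are $n$-generic for all $n$, agree on $\mathcal L^+$, and disagree on a first-order formula. We may assume both are $\omega$-saturated.

Consider the isomorphisms between finite independent trees $X$ and $X'$ in the two structures that preserve the grades of links and the $\mathcal L^+$-theories of states. By Lemma 3 they are partial isomorphisms. One of them matches the distinguished states. We obtain a contradiction by showing that they form a back-and-forth system.

By Lemma 3, any state can be reached from $X$ by adding finitely many leaves while keeping the tree independent. So let $t$ be a new leaf, attached to $s\in X$ by a link of grade $e$, and let $s'$ be the image of $s$. We seek $t'$ in the $E_e$-class of $s'$ that has the $\mathcal L^+$-theory of $t$ and whose $e$-cell misses $X'$.

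A finite part of these requirements involves one formula $\theta$ true at $t$, and $e$-chains of at most $k$ steps. The state $s'$ satisfies $\langle e\rangle\theta$. Apply (G2) with $n>\max(2k,|X'|)$. Each member of $X'$ is within $k$ steps of at most one of the $n$ witnesses, so some witness meets the finite part. Saturation provides $t'$.

The link $s't'$ has grade exactly $e$ and leads to a new $e$-cell, so the extended tree is independent. The back step is symmetric. ∎

### 3.2 Constructing generic models

Unravelling a completion along all its relations would not give a model. An edge of grade $e\le\mathbf C_A$ would join two states with no path of $A$-agents between them. We supply such paths, and make them too long to be noticed.

Fix a pseudo-model $\mathcal M$, a completion $E$, a state $s$ and $n\ge1$, and put $m=n+2$. Restrict $\mathcal M$ to the class of $s$ under the top grade. Define a multigraph $H$ on the states, with graded edges of two kinds.

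- For each grade $e$ and each $(u,v)\in E_e$, there are $n$ *basic edges* of grade $e$ from $u$ to $v$.
- For each such edge and each $\mathbf C_A\in O$ with $e\le\mathbf C_A$, there is an *$A$-detour*. This is a walk from $u$ to $v$ made of distinct new edges. Each of them has a grade $\mathbf K_a$ with $a\in A$ and joins $R_{\mathbf K_a}$-related states. The walk starts with $(m+2)(|A|+1)$ loops at $u$, whose agents run cyclically through $A$.

Detours exist because $E_e\subseteq R_{\mathbf C_A}$.

Remove the last edge of every detour. Let $T$ be the universal covering tree of the remaining graph, and let $\Gamma$ be its free group of deck transformations. A lifted basic edge, together with its shortened detours lifted from the same initial vertex, forms a subtree of $T$. These subtrees partition the edges of $T$.

Restoring the last edges turns each subtree into a *block*, which consists of a basic edge and internally disjoint detours with the same ends. The resulting graph $Y$ covers $H$, and $\Gamma$ acts on it.

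An *$f$-walk* is a walk whose edges have grades at most $f$. We write $y\approx_fy'$ if an $f$-walk joins $y$ and $y'$.

**Lemma 5.** *For every set $X$ of at most $m$ vertices of $Y$ there is a spanning tree $Y_X$ of $Y$, containing all basic edges, in which the path between $y,y'\in X$ is an $f$-walk whenever $y\approx_fy'$.*

*Proof.* The *gate* of a vertex in a block is the vertex of that block nearest to it in $T$. The ends of any edge outside the block have the same gate. So the edges that a path uses in a block form a trail between the gates of its ends. Likewise, every cycle lies in a single block.

Each lifted $A$-detour has $m+1$ vertex-disjoint interior segments that each carry all grades $\mathbf K_a$, $a\in A$. Choose one containing no gate of a member of $X$, and delete one of its edges. Every block becomes a tree, so we obtain a spanning tree $Y_X$.

Take a simple $f$-walk between members of $X$. If it uses a deleted edge, it traverses the whole chosen segment, so $\mathbf C_A\le f$ by (1). We can then bypass the deleted edge along the rest of the detour and the basic edge, whose grades are at most $\mathbf C_A$. This yields an $f$-walk in $Y_X$. ∎

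For a subgroup $\Delta\le\Gamma$, a *pattern* in $Y/\Delta$ is a cyclic sequence of vertices $y_i$ with one datum for each $i$. The datum is either a grade $f_i$ with $y_i\approx_{f_i}y_{i+1}$, or a basic edge joining $y_i$ and $y_{i+1}$. The pattern *lifts* if it is the image of a pattern in $Y$ with the same grades.

To obtain finite quotients in which short patterns lift, we use two known results.

**Hall's theorem [9].** *Every finitely generated subgroup of a free group is an intersection of subgroups of finite index.*

If $\hat G$ covers a graph $G$ and $\alpha$ is a set of edges of $G$, let $[x]_\alpha$ be the set of vertices reachable from $x$ in $\hat G$ along edges lying over $\alpha$. A *coset cycle* is a sequence $(x_i,\alpha_i)_{i\in\mathbb Z_k}$, $k\ge2$, such that for all $i$
$$x_{i+1}\in[x_i]_{\alpha_i}\qquad\text{and}\qquad [x_i]_{\alpha_{i-1}\cap\alpha_i}\cap[x_{i+1}]_{\alpha_i\cap\alpha_{i+1}}=\emptyset .$$

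**Otto's theorem [10, Sections 8–9].** *For every $m$, every finite simple graph has a finite covering graph without coset cycles of length at most $m$.*

In the terminology of [10], the covering graph is the Cayley graph of a finite $m$-acyclic groupoid over the given graph.

**Lemma 6.** *If $\mathcal M$ is finite, there is a subgroup $\Delta\le\Gamma$ of finite index such that all patterns of length at most $m$ in $Y/\Delta$ lift.*

*Proof.* For an $\approx_f$-class $W$ of $Y$, let $\Gamma_W$ be its stabiliser and $T_W$ the subtree of $T$ that it spans. Two vertices of $W$ over the same state differ by an element of $\Gamma_W$. So $\Gamma_W$ acts freely, with finite quotient, on the connected graph formed by $W$ and its edges of grade at most $f$. Hence $\Gamma_W$ is finitely generated, and the vertex set of $T_W$ is $\Gamma_WF$ for some finite $F$.

Only finitely many $\gamma\notin\Gamma_W$ satisfy $\gamma F\cap F\ne\emptyset$. By Hall's theorem there is a normal subgroup $\Delta_0$ of finite index such that $\Delta_0\Gamma_W$ contains none of them. Consequently,
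$$\gamma\in\Delta_0\ \text{ and }\ \gamma T_W\cap T_W\ne\emptyset\quad\Longrightarrow\quad\gamma\in\Gamma_W. \tag{2}$$
There are finitely many $\Gamma$-orbits of classes $W$, so one $\Delta_0$ serves for all of them. Shrinking $\Delta_0$, we may assume that $G=T/\Delta_0$ is simple. Take a connected cover of $G$ as in Otto's theorem. It has the form $T/\Delta$, with $\Delta\le\Delta_0$ of finite index.

*Claim.* Let $(x_i)_{i\in\mathbb Z_k}$, $k\le m$, be vertices of $T/\Delta$ with $x_{i+1}\in[x_i]_{\alpha_i}$. Then they have lifts $(\tilde x_i)_{i\in\mathbb Z_k}$ in $T$ such that the path from $\tilde x_i$ to $\tilde x_{i+1}$ lies over $\alpha_i$.

This is trivial for $k=1$. Otherwise the sequence is not a coset cycle, so for some $i$ there is $z\in[x_i]_{\alpha_{i-1}\cap\alpha_i}\cap[x_{i+1}]_{\alpha_i\cap\alpha_{i+1}}$. Replace $x_i,x_{i+1}$ by $z$, omit $\alpha_i$, and lift the shorter sequence by induction. Then lift the two walks from $z$ to $x_i$ and $x_{i+1}$, starting at the lift of $z$. This proves the claim.

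Now take a pattern $(y_i)$. If step $i$ is a basic edge, let $\alpha_i$ consist of its image in $G$. Otherwise lift an $f_i$-walk from $y_i$ to $y_{i+1}$ into some $\approx_{f_i}$-class $W$, and let $\alpha_i$ be the image of the edges of $T_W$. The claim gives lifts $\tilde y_i$. A path lying over a single non-loop edge has length at most one, so the basic edges lift correctly.

For a step of the other kind, translate $W$ by an element of $\Delta$ so that $\tilde y_i\in W$. This does not change $\alpha_i$. By (2), any edge of $T$ that lies over $\alpha_i$ and meets $T_W$ belongs to $T_W$. Therefore $\tilde y_{i+1}\in T_W$. This vertex is also a $\Delta_0$-translate of a vertex of $W$, so (2) puts it in $W$. ∎

**Proposition 7.** *For every pointed pseudo-model $(\mathcal M,s)$, completion $E$ and $n\ge1$, there is a pointed model $(\mathcal N,y)\sim(\mathcal M,s)$ whose canonical completion is $n$-generic and gives $y$ the types that $s$ has under $E$. If $\mathcal M$ is finite, $\mathcal N$ can be chosen finite.*

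*Proof.* Take $\Delta$ trivial, or as in Lemma 6 if a finite model is wanted. In both cases patterns of length at most $m$ lift. Let $\mathcal N$ have the vertices of $Y/\Delta$ as states, the relations $\approx_o$, and the valuation pulled back from $\mathcal M$. Let $y$ lie over $s$.

Lift a pattern of length two and apply Lemma 5. This shows that the intersection of $\approx_e$ and $\approx_f$ is $\approx_{e\wedge f}$. The relation of the top grade is total. So $(\approx_e)_{e\in\Lambda}$ is graded, and $\approx_e$ is the intersection of the $\approx_o$ with $o\ge e$.

By (1), each $\mathbf D_A\in O$ has the correct relation. So does each $\mathbf C_A\in O$, because an edge of grade at most $\mathbf C_A$ either has grade $\mathbf K_a$ with $a\in A$ or has an $A$-detour. Thus $\mathcal N$ is a model with canonical completion $(\approx_e)$.

The projection to $\mathcal M$ maps each $\approx_e$-class into an $E_e$-class, and onto it because of the basic edges. So it is a bisimulation and preserves types.

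For (G1), lift the given sequence with the grades $d(y_i,y_{i+1})$. Let $X$ be the set of lifted vertices, and take the subtree of $Y_X$ spanned by $X$. Suppressing its vertices of degree two outside $X$ gives a filling.

For (G2), suppose that $x$ lies over $u$ and satisfies $\langle e\rangle\theta$. Choose $v$ satisfying $\theta$ with $uE_ev$. The $n$ basic edges of grade $e$ from $u$ to $v$ lift to edges from $x$ to states $x_1,\dots,x_n$ satisfying $\theta$.

Suppose that an $e$-chain of at most $n$ steps joins $x_i$ and $x_j$, where $i\ne j$. Together with the two basic edges it forms a pattern of length at most $m$. Lift it and apply Lemma 5. In the tree $Y_X$, the lifts of $x_i$ and $x_j$ are then joined both by a path of two edges of grade $e$ and by a walk with all grades strictly below $e$. This is impossible. ∎

## 4 A definable labelling by types

### 4.1 Basic ideas

The language $\mathcal L$ cannot in general determine the type of a state, but it can propose types. To guess the contents of an $E_e$-class, we inspect larger and larger balls around the state. We stop at a radius after which nothing new appears for a long time. Such a guess stays consistent for many further steps, although not forever.

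Different radii give different guesses, and this threatens common knowledge: the guesses within one $\mathbf C_A$-class might not be connected by steps of agents in $A$. We therefore allow all sufficiently stable guesses, and show that such steps lead from any one to any other.

Let $\mathrm{dist}_e(s,t)$ be the least length of a path from $s$ to $t$ along relations $R_o$ with $o\le e$, or $\infty$ if there is none.

**Definition.** A *$(j,N)$-scheme* consists of an integer $\delta\ge1$ and $\mathcal L$-formulae $\theta^n_\tau$ for $\tau\in\mathsf T_j$ and $0\le n\le N$. Put $Z^n(s)=\{\tau:s\models\theta^n_\tau\}$. The following must hold in every pseudo-model, for all states $s$ and all $n<N$.

- **(Z0)** $\emptyset\ne Z^0(s)\subseteq\dots\subseteq Z^N(s)$, and all these types have truncation $V(s)$.
- **(Z1)** For every $\tau\in Z^n(s)$ and every state $t$, there is $\tau'\in Z^{n+1}(t)$ such that $\tau'\simeq_o\tau$ for all $o$ with $sR_ot$.
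- **(Z2)** For every $\tau\in Z^n(s)$ and every $e$-demand $\rho$ of $\tau$, there are $t$ with $\mathrm{dist}_e(s,t)\le\delta$ and $\tau'\in Z^{n+1}(t)$ such that $\tau'\simeq_e\tau$ and $\rho$ is a truncation of $\tau'$.
- **(Z3)** If $\mathbf C_A\in O$ and $\tau,\tau'\in Z^n(s)$ satisfy $\tau\simeq_{\mathbf C_A}\tau'$, then they are joined by an *$A$-sequence* in $Z^{n+1}(s)$. This is a finite sequence in which each two consecutive terms are related by some $\simeq_{\mathbf K_a}$ with $a\in A$.

### 4.2 Construction of schemes

**Lemma 8.** *For all $j$ and $N$, a $(j,N)$-scheme exists and can be computed.*

*Proof.* For $j=0$ take $Z^n(s)=\{V(s)\}$. Assume the lemma for $j$. To construct a $(j+1,N')$-scheme, put
$$\kappa=|\Lambda|\,|\mathsf T_j|^2,\qquad \lambda_{N'}=1,\qquad \lambda_m=(\kappa+1)\lambda_{m+1}+2\quad(m<N'),\qquad N=(\kappa+1)\lambda_0 .$$
Take a $(j,N)$-scheme $(Z,\delta)$. For $0\le i\le N$ and $\tau\in\mathsf T_j$, define
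$$B^i_e(s,\tau)=\{\tau'\simeq_e\tau:\ \tau'\in Z^i(t)\text{ for some }t\text{ with }\mathrm{dist}_e(s,t)\le2^i\delta\}.$$
These sets increase with $i$ and depend only on the $\simeq_e$-class of $\tau$. They have two further properties.

*Shifting.* Suppose that $\mathrm{dist}_e(s,t)\le2^w\delta$ and that $B^i_e(s,\tau)$ is constant for $i\in[w,w+\lambda]$. Then $B^i_e(t,\tau)$ has the same value for $i\in[w+1,w+\lambda-1]$. Indeed, for these $i$ the triangle inequality gives
$$B_e^{i-1}(s,\tau)\subseteq B^i_e(t,\tau)\subseteq B_e^{i+1}(s,\tau).$$

*Stabilising.* Let a state $s$ and numbers $w_e$ with $w_e+(\kappa+1)\lambda\le N$ be given. Then there is $z\in[0,\kappa\lambda]$ such that, for all $e$ and $\tau$, the set $B^i_e(s,\tau)$ is constant for $i\in[w_e+z,\,w_e+z+\lambda]$. Indeed, $\sum_{e,\tau}|B_e^{w_e+z}(s,\tau)|$ is non-decreasing in $z$ and at most $\kappa$. So it takes the same value at two consecutive members of $0,\lambda,\dots,(\kappa+1)\lambda$.

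A *certificate of length $\lambda$* for $(\tau,h)$ at $s$ consists of numbers $n$ and $(w_e)_{e\in\Lambda}$ such that

- $\tau\in Z^n(s)$;
- $n\le w_e\le w_f\le N-\lambda$ whenever $e\le f$;
- $B^i_e(s,\tau)=h_e$ for all $e$ and all $i$ in the *window* $[w_e,w_e+\lambda]$.

These conditions imply $\tau\in h_e$, so $(\tau,h)\in\mathsf T_{j+1}$. Let $\bar Z^m(s)$ be the set of types with a certificate of length $\lambda_m$ at $s$, and let $\bar\delta=2^N\delta$.

The sets $\bar Z^m$ are effectively definable in $\mathcal L$. There are finitely many possible certificates, and bounded $\mathrm{dist}_e$ from a state satisfying $\theta$ is expressed by iterating $\theta\mapsto\theta\vee\bigvee_{o\le e}\langle o\rangle\theta$.

*Extension claim.* Let $m<N'$, and let $(n,w)$ be a certificate of length $\lambda_m$ for $(\tau,h)$ at $s$. Let $\tau'\in Z^{n'}(t)$ with $n'\le N-\lambda_m+1$. Let $U\subseteq\Lambda$ be upward closed, and suppose that for all $f\in U$
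$$\tau'\simeq_f\tau,\qquad n'\le w_f+1,\qquad \mathrm{dist}_f(s,t)\le2^{w_f}\delta .$$
Then some $(\tau',h')\in\bar Z^{m+1}(t)$ satisfies $(\tau',h')\simeq_f(\tau,h)$ for all $f\in U$.

To see this, put $w'_f=w_f+1$ for $f\in U$ and $w'_e=n'$ for $e\notin U$. These numbers are monotone in the grade and at least $n'$. They also satisfy $w'_e+(\kappa+1)\lambda_{m+1}\le N$. Stabilising at $t$ gives a certificate $(n',w'+z)$ of length $\lambda_{m+1}$ for some $(\tau',h')$.

For $f\in U$, the new window lies inside $[w_f+1,w_f+\lambda_m-1]$, so $h'_f=h_f$ by shifting. Since $U$ is upward closed, the claim follows.

We now verify the four conditions for $\bar Z$. In the last three, $m<N'$ and $(n,w)$ is a certificate of length $\lambda_m$ for $(\tau,h)$ at $s$.

**(Z0).** Take $\tau\in Z^0(s)$ and stabilise with all $w_e=0$ and $\lambda=\lambda_0$. This shows that $\bar Z^0(s)\ne\emptyset$. The rest is immediate.

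**(Z1).** Given $t$, take $\tau'\in Z^{n+1}(t)$ from (Z1) for $Z$. Apply the extension claim with $n'=n+1$ and
$$U=\{f:\ f\ge o\text{ for some }o\text{ with }sR_ot\}.$$

**(Z2).** Every $e$-demand of $(\tau,h)$ is a truncation of some $\tau'\in h_e$. For the $e$-demands of $\tau$, this follows from (Z2) for $Z$ and the equality $h_e=B_e^{w_e+1}(s,\tau)$.

Since also $h_e=B_e^{w_e}(s,\tau)$, we have $\tau'\simeq_e\tau$ and $\tau'\in Z^{w_e}(t)$ for some $t$ with $\mathrm{dist}_e(s,t)\le2^{w_e}\delta\le\bar\delta$. Apply the extension claim with $n'=w_e$ and $U=\{f:f\ge e\}$. Its hypotheses hold because $w_f\ge w_e$ and $\mathrm{dist}_f\le\mathrm{dist}_e$ on $U$.

**(Z3).** Let $(\tau',h')\simeq_{\mathbf C_A}(\tau,h)$ have a certificate $(n',w')$ of length $\lambda_m$ at $s$. Condition (Z3) for $Z$ gives an $A$-sequence $\tau=\tau_0,\dots,\tau_k=\tau'$ in $Z^{\max(n,n')+1}(s)$.

Stabilise at $s$ with the numbers $\max(w_e,w'_e)+1$ and length $\lambda_{m+1}$. Write $v_e=\max(w_e,w'_e)+1+z$ for the starts of the resulting windows, and put $g^i_e=B_e^{v_e}(s,\tau_i)$. Each $(\tau_i,g^i)$ belongs to $\bar Z^{m+1}(s)$. These types form an $A$-sequence, because $g^i_f$ depends only on the $\simeq_f$-class of $\tau_i$.

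It remains to join $(\tau,h)$ to $(\tau,g^0)$; the other end is symmetric. For $f\ge\mathbf C_A$ we have $\tau\simeq_f\tau'$ and $h_f=h'_f$, and $v_f$ lies in the later of the two original windows. Hence $g^0_f=h_f$.

Now replace $h_e$ by $g^0_e$ one grade at a time, treating larger grades first. Each intermediate type has a certificate of length $\lambda_{m+1}$, which uses $v_e$ for the grades already treated and $w_e$ for the others. These numbers are monotone because the treated grades form an upward closed set.

A replacement that changes the type has $e\not\ge\mathbf C_A$. By (1), there is then $a\in A$ with $e\not\ge\mathbf K_a$. So the replacement is a $\simeq_{\mathbf K_a}$-step. ∎

### 4.3 Realising the labels

A proposed type need not be the true one. We show that both occur at a single state of a single pseudo-model, under different completions.

**Proposition 9.** *Let $Z$ be an $(r,N)$-scheme with $N=3|\mathsf T_r|^2$. Let $s_0$ be a state of a pseudo-model $\mathcal M$ with a completion $E$, and let $\tau_0\in Z^0(s_0)$. Then there is a pseudo-model with at most $|\mathsf T_r|^2$ states in which some state has type $\mathrm{tp}_r(s_0)$ under one completion and type $\tau_0$ under another.*

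*Proof.* Write $\chi(s)=\mathrm{tp}_r(s)$ and put
$$P_n=\{(\chi(s),\tau):\ s\in\mathcal M,\ \tau\in Z^n(s)\}.$$
These are increasing non-empty subsets of $\mathsf T_r\times\mathsf T_r$. So $P_n=P_{n+3}$ for some $n\le N-3$. Fix this $n$.

We define a pseudo-model $\mathcal P$ on $P_n$. The valuation of a pair is the common depth-$0$ truncation of its components. For $o=\mathbf D_A$, two pairs are related if both components are $\simeq_o$-related. For $o=\mathbf C_A$ we take the required transitive closure. In either case, $R_o$-related pairs have $\simeq_o$-related components.

*Claim.* If $sR_ot$, $\tau\in Z^n(s)$, $\tau'\in Z^{n+1}(t)$ and $\tau\simeq_o\tau'$, then $(\chi(s),\tau)$ and $(\chi(t),\tau')$ are $R_o$-related in $\mathcal P$.

This is clear for $o=\mathbf D_A$. For $o=\mathbf C_A$, choose a path $s=t_0,\dots,t_k=t$ with $k\ge1$, whose steps belong to agents $a_0,\dots,a_{k-1}\in A$. Put $\rho_0=\tau$ and $\rho_k=\tau'$. For $0<i<k$, apply (Z1) directly from $s$ to obtain $\rho_i\in Z^{n+1}(t_i)$ with $\rho_i\simeq_o\tau$.

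For $i<k$, another application of (Z1) gives $\rho_i^+\in Z^{n+2}(t_{i+1})$ with $\rho_i^+\simeq_{\mathbf K_{a_i}}\rho_i$. By (Z3), an $A$-sequence in $Z^{n+3}(t_{i+1})$ joins $\rho_i^+$ to $\rho_{i+1}$. All the corresponding pairs lie in $P_{n+3}=P_n$, and they form a path of $A$-agents. This proves the claim.

For $i=1,2$, let $E^i_e$ relate two pairs if they are $R_o$-related for all $o\ge e$ and their $i$-th components are $\simeq_e$-related. Both $E^1$ and $E^2$ are completions of $\mathcal P$. We use Lemma 2 to show that the type of each pair under $E^i$ is its $i$-th component.

The first condition of that lemma holds by definition. For the second, consider a pair $(\chi(s),\tau)$ with $\tau\in Z^n(s)$.

An $e$-demand of $\chi(s)$ is a truncation of $\chi(t)$ for some $t$ with $sE_et$. Then $\chi(s)\simeq_e\chi(t)$, and $sR_ot$ for all $o\ge e$. Take $\tau'$ from (Z1). By the claim, $(\chi(t),\tau')$ is a witness under $E^1_e$.

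For an $e$-demand of $\tau$, take $t$ and $\tau'$ from (Z2). Since $\mathrm{dist}_e(s,t)$ is finite, $sR_ot$ for all $o\ge e$. By the claim, $(\chi(t),\tau')$ is a witness under $E^2_e$.

The required state is $(\chi(s_0),\tau_0)$. ∎

## 5 Expressive completeness

Recall that $O$ is any set of operators containing all $\mathbf K_a$.

**Theorem 10.** *For every $q$ there is $\ell$ such that any two $\ell$-equivalent pointed models $\mathcal M,\mathcal M'$ are joined by a chain of pointed models*
$$\mathcal M\sim\mathcal N_1\equiv_q\mathcal N_2\sim\mathcal N_3\equiv_q\mathcal N_4\sim\mathcal N_5\equiv_q\mathcal N_6\sim\mathcal M'.$$
*If $\mathcal M$ and $\mathcal M'$ are finite, all the $\mathcal N_i$ can be chosen finite.*

*Proof.* Take $n$ and $r$ from Proposition 4, and an $(r,3|\mathsf T_r|^2)$-scheme from Lemma 8. Let $\ell$ bound the modal depths of its formulae $\theta^0_\tau$. The distinguished states of $\mathcal M$ and $\mathcal M'$ then have the same non-empty set $Z^0$. Choose $\tau$ in it.

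Give the two models their canonical completions $E$ and $F$. Applying Proposition 9 to each with the type $\tau$, we obtain six completed pointed pseudo-models
$$(\mathcal M,E),\quad(\mathcal P,E^1),\quad(\mathcal P,E^2),\quad(\mathcal P',F^2),\quad(\mathcal P',F^1),\quad(\mathcal M',F).$$
The first two have the same type of depth $r$, and so do the last two. The middle two both have type $\tau$.

Let $\mathcal N_1,\dots,\mathcal N_6$ be the corresponding models given by Proposition 7. Each is bisimilar to its underlying pseudo-model, which gives the four bisimilarities. Proposition 4 gives the three first-order equivalences. ∎

For **CMAEL(CD)** with two agents, $O$ is already a lattice, so $\mathcal L^+=\mathcal L$. Propositions 4 and 7 then give a chain with a single $\equiv_q$-step. By Proposition 1, this is impossible from three agents on.

**Theorem 11 (Expressive completeness).** *A first-order formula $\varphi(x)$ is bisimulation-invariant over all models if and only if it is equivalent over all models to an $\mathcal L$-formula. The same holds with "finite models" in both places. In particular, both statements hold for* **CMAEL(CD)**.

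*Proof.* Every $\mathcal L$-formula is invariant. Conversely, let $\varphi$ be invariant and of rank $q$. By Theorem 10, it is constant on each $\ell$-equivalence class of (finite) pointed models. There are finitely many such classes, and each is definable in $\mathcal L$. ∎

For the last result, interpret $\mathcal L^+$ in models by the canonical completion, so that its boxes refer to intersections of the $R_o$.

**Theorem 12.** *From $\psi\in\mathcal L^+$ of modal depth $r$ one can compute $\psi^\circ\in\mathcal L$ such that the following are equivalent:*

1. *$\psi$ is bisimulation-invariant over all models;*
2. *$\psi$ is bisimulation-invariant over finite models;*
3. *in pseudo-models with at most $|\mathsf T_r|^2$ states, the truth of $\psi$ does not depend on the completion;*
4. *$\psi$ is equivalent to $\psi^\circ$ over all models.*

*In particular, these conditions are decidable.*

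*Proof.* Compute a set $\Psi\subseteq\mathsf T_r$ such that, in every $\Lambda$-structure, $\psi$ holds at exactly the states with type in $\Psi$. Take an $(r,3|\mathsf T_r|^2)$-scheme and put $\psi^\circ=\bigvee_{\tau\in\Psi}\theta^0_\tau$.

The implications $4\Rightarrow1\Rightarrow2$ are clear. For $2\Rightarrow3$, Proposition 7 turns two completions of a finite pointed pseudo-model into bisimilar finite models with the respective types.

For $3\Rightarrow4$, let $\tau\in Z^0(s)$. By Proposition 9, $\psi$ holds at $s$ if and only if $\tau\in\Psi$. Since $Z^0(s)\ne\emptyset$, the formulae $\psi$ and $\psi^\circ$ agree at $s$.

Finally, condition 3 is a finite check. ∎

## 6 Concluding remarks

The intersections created by the interaction of coalitional common and distributed knowledge cannot be removed by passing to bisimilar models. Even so, they contribute no new invariant first-order property, and in this sense **CMAEL(CD)** is full.

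Our argument gives no explicit bound on $\ell$ in terms of $q$, because Proposition 4 uses compactness. The translation in Theorem 12 is effective but, as constructed, non-elementary. We do not know whether an elementary translation exists, or whether two first-order steps suffice in Theorem 10.
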